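# Complete Conditionals Test Well-Conditioned Smooth Targets with About √d Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodness-of-fit tests that see only independent samples suffer from the curse of dimensionality. Kernelized complete conditional Stein discrepancies (KCC-SDs) also redraw single coordinates of the samples from their complete conditionals. We determine what such exact draws are worth. Let the target on $\mathbb R^d$ have a $1$-Lipschitz score and satisfy a Cheeger inequality with constant $\sqrt\kappa$. We give a score-based test that uses $\tilde O(\sqrt{\kappa d}/\varepsilon)$ samples and detects every distribution at bounded Lipschitz distance $\varepsilon$, with no assumption on that distribution. For bounded $\kappa$, it makes $\tilde O(d/\varepsilon^2)$ conditional draws. For large $d$ and small $\varepsilon$, both numbers are optimal up to logarithms for every such target with bounded $\kappa$, among polynomial-size tests that redraw coordinates of observed samples. The factor $\sqrt\kappa$ is needed for some Gaussian targets. Finally, we allow multimodal smooth targets whose complete conditionals satisfy a Cheeger inequality with a polynomial constant. We characterize those that admit polynomial-size tests at all inverse-polynomial accuracies and resolutions.

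## 1 Introduction

Stein discrepancies compare samples from a distribution $q$ with a target $p$ whose normalizing constant is unknown. They are used to assess samplers (Gorham and Mackey, 2015, 2017) and to test goodness of fit (Chwialkowski et al., 2016; Liu et al., 2016). In high dimensions, a test should have three properties.

1. **Tractable.** It needs only the score of $p$.
2. **Powerful against every alternative.** It detects each $q$ that is far from $p$, whether or not $q$ is smooth or factorizes.
3. **Economical.** Its cost grows as slowly as possible with the dimension $d$.

A test based on joint samples alone cannot have the second property at polynomial cost. Singhal, Han, Lahlou and Ranganath (2019) proposed to use more information. Their kernelized complete conditional Stein discrepancy (KCC-SD) redraws one coordinate of a sample given the others, and compares the draws with the target through a univariate kernel. They proved that it separates $p$ from positive densities with square-integrable scores. In their experiments, a version with learned conditionals kept its power as $d$ grew. This leaves open how many samples and draws are needed, and for which targets the approach can work.

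We answer these questions for smooth targets and exact conditional draws. Suppose the target has a $1$-Lipschitz score and satisfies a Cheeger inequality with constant $\sqrt\kappa$. Then $\tilde O(\sqrt{\kappa d}/\varepsilon)$ samples suffice against all alternatives at bounded Lipschitz distance $\varepsilon$ (Theorem 2). Here $\tilde O$ hides logarithmic factors. The dependence on $d$ is the same as for testing the mean of a Gaussian from independent samples. When $\kappa$ is bounded, the test makes $\tilde O(d/\varepsilon^2)$ scalar draws in total.

For large $d$ and small $\varepsilon$, we prove matching lower bounds for every such target with bounded $\kappa$ (Theorem 3). They apply to all tests that redraw coordinates of observed samples. A polynomial surplus of either resource reduces the need for the other by at most logarithmic factors. In particular, the dimension-free power seen in experiments cannot hold uniformly over alternatives.

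We then assume isoperimetry only for the complete conditionals. Up to polynomial factors, the only obstruction to testing is that a non-negligible part of the target splits into many small sets which its Gibbs sampler rarely leaves (Theorem 4).

**Related Work.** Ramdas et al. (2015) show that kernel tests lose power as the dimension grows. Conditional sampling in distribution testing is due to Chakraborty et al. (2016) and Canonne et al. (2015).

The closest results are those of Blanca et al. (2023). For targets on a finite alphabet with approximate tensorization of entropy, they test in total variation with $\tilde O(d/\varepsilon^2)$ joint samples and coordinate draws. They show that this total is necessary on the hypercube. Gay et al. (2025) extend the upper bound to mixtures. These bounds depend on the alphabet and on the smallest conditional probability, so they do not cover densities. We treat continuous targets and count the two resources separately. The number of joint samples turns out to be the square root of the total.

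Canonne et al. (2021) test uniformity on the hypercube with $\tilde O(\sqrt d/\varepsilon^2)$ queries to a stronger oracle, which redraws arbitrary sets of coordinates. Like them, we use an inequality with a Euclidean norm inside an expectation, in the manner of Pisier (1986) and Talagrand (1993).

Several of our tools have earlier sources. Huggins and Mackey (2018) use $L^1$ norms of Stein features. The mean-zero residual below combines the denoising and target score identities (De Bortoli et al., 2024). Reducing to strongly log-concave posteriors is familiar from stochastic localization and sampling (Eldan, 2013; Lee et al., 2021; Wainwright, 2025). Our allocation of draws is a two-level form of Levin's work investment strategy (Goldreich, 2014). The lower bounds use random signs on cells (Ingster and Suslina, 2003; Paninski, 2008), and Theorem 4 uses recursive sparse cuts (Kannan et al., 2004).

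## 2 Kernelized Complete Conditional Stein Discrepancies

Write $b=\nabla\log p$ for the score, $x_{-j}$ for the coordinates of $x$ other than $x_j$, and $|\cdot|$ for the Euclidean norm. The letters $C,c$ denote positive absolute constants.

The Stein operator in coordinate $j$ is $\mathcal A^jf=b_jf+\partial_jf$. Let $k_s(u,y)=\exp(-(u-y)^2/2s^2)$. Singhal et al. (2019) show that the supremum defining KCC-SD is attained at the witness

$$
f_j^*(y;x_{-j})=\mathbb E_{q(x_j\mid x_{-j})}\big[\mathcal A^jk_s(x_j,y)\big].
$$

KCC-SD is the sum over $j$ of its expected squared RKHS norm. It is estimated from draws of $q(\cdot\mid x_{-j})$ at observed points $x$.

**The testing problem.** An *anchored $(n,m)$-test*, with $n,m\ge1$, receives independent samples $X^1,\dots,X^n$ from $q$. Up to $m$ times, it may choose a pair $(i,j)$ and receive a fresh draw from $q(\cdot\mid X^i_{-j})$. Its choices may be adaptive and randomized.

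We measure distance at a resolution $\sigma\in(0,1]$ by

$$
D_\sigma(q,p)=\inf\ \mathbb E\min\{1,|X-X'|/\sigma\},
$$

where the infimum is over couplings of $q$ and $p$. The metric $D_1$ is equivalent, up to absolute constants, to the bounded Lipschitz metric. As $\sigma\to0$, $D_\sigma$ increases to total variation, which we write $\mathrm{TV}$.

A test *succeeds at $(\varepsilon,\sigma)$* if it rejects $q=p$ with probability at most $1/4$, and rejects every probability measure $q$ with $D_\sigma(q,p)\ge\varepsilon$ with probability at least $3/4$. Repetition reduces both error probabilities.

**Assumptions on the target.** Each theorem uses some of the following, with $\kappa,w\ge1$.

- **(A1)** $\log p\in C^2(\mathbb R^d)$ and $\|\nabla^2\log p\|_{\rm op}\le1$.
- **(A2)** $\mathbb E_p|f-\mathbb E_pf|\le\sqrt\kappa\,\mathbb E_p|\nabla f|$ for all integrable $f\in C^1$.
- **(A3)** There are functions $\mu_j$ with $\mathbb P_p(|X_j-\mu_j(X_{-j})|>tw)\le2e^{-t}$ for all $j$ and all $t\ge0$.
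- **(A4)** Almost every complete conditional of $p$ satisfies $\mathbb E|f-\mathbb Ef|\le w\,\mathbb E|f'|$ for all integrable $f\in C^1(\mathbb R)$.

Any bounded Hessian gives (A1) after rescaling. The Cheeger inequality (A2) holds with $\kappa=4/\alpha$ for $\alpha$-strongly log-concave targets. It holds with $\kappa=C\|\mathrm{Cov}(p)\|_{\rm op}\log(d+1)$ for all log-concave targets (Klartag, 2023). It does not require log-concavity.

The width condition (A3) follows from (A4), and also from (A2) with $w=\sqrt\kappa$. To see this, apply the univariate inequality to smoothed indicators of half-lines. For a density $\pi$ with distribution function $F$, this gives

$$
2F(1-F)\le w\pi. \tag{1}
$$

Thus $\log(F/(1-F))$ has slope at least $2/w$, which gives (A3) with the median as center. If $-\partial_j^2\log p\ge c$ for all $j$, then $w$ is bounded whatever the value of $\kappa$.

## 3 Normalized Complete Conditional Stein Discrepancies

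We make two changes to KCC-SD. We divide the witness by the local kernel mass, and we take a Euclidean norm over coordinates before averaging over samples.

**Definition.** Let $X\sim q$, let $Z\sim N(0,I_d)$ be independent of $X$, and put

$$
Y=X+sZ,\qquad \xi=\frac{Y-X}{s}+s\,b(X).
$$

Since $s\mathcal A^jk_s(X_j,Y_j)=k_s(X_j,Y_j)\xi_j$, Bayes' rule gives

$$
r_j:=\frac{s\,f_j^*(Y_j;X_{-j})}{\int k_s(u,Y_j)\,q(du\mid X_{-j})}=\mathbb E[\xi_j\mid Y_j,X_{-j}].
$$

The normalized discrepancy at bandwidth $s$ is

$$
\mathcal N_s(q)=\mathbb E\Big(\sum_{j=1}^d r_j^2\Big)^{1/2}.
$$

Sums over bandwidths run over $\{1/4,1/8,1/16,\dots\}$. We use the weights

$$
\omega(s)=\sqrt\kappa\,s+\min\{1,s/\sigma\}.
$$

**Normalized discrepancies control the joint distribution.**

**Theorem 1.** *Suppose $p$ satisfies (A1) and (A2). Then $\mathcal N_s(p)=0$ for $s\le1/4$. For every $\sigma\in(0,1]$ and every $q$ with $\mathbb E_q|b|<\infty$,*

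$$
D_\sigma(q,p)\le C\sum_s\omega(s)\,\mathcal N_s(q).
$$

The proof is in Appendix A. The constant does not depend on $d$, and $q$ need not have a density.

The form of $\mathcal N_s$ explains the sample size. If the residuals are bounded, a set of samples of probability $1/n$ contributes $O(\sqrt d/n)$, even when all $d$ conditionals are wrong on it. A test can therefore afford to miss such a set once $n$ is large compared with $\sqrt d$.

## 4 Goodness-of-Fit Testing

A few samples need accurate estimates of their residuals, while most need only a rough check of a few coordinates. The test spreads its draws accordingly.

Fix $\varepsilon,\sigma\in(0,1]$. For absolute constants $C_0\ge16$, $C_1$ and $C_2$ chosen in Appendix B, put

$$
\ell=\log\Big(e+\frac{d\kappa}{\varepsilon\sigma}\Big),\qquad M=\frac{C_0\ell^{3/2}\sqrt d}{\varepsilon},\qquad \lambda=C_1\log\frac{Md\kappa}{\sigma}.
$$

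Call a bandwidth *active* if $\omega(s)M\ge1$, and then let $n_s=\lceil\omega(s)M\rceil$. The budgets are

$$
n=n_{1/4},\qquad m=\lceil C_2w\lambda^4M^2(\kappa+1/\sigma)\rceil.
$$

Let $\mathrm{clip}$ denote projection onto $[-1,1]$. The test runs as follows.

1. Draw $X^1,\dots,X^n$. Reject if $\|b(X^i)\|_\infty>\sqrt\lambda$ for some $i$.
2. For each active $s$, each $i\le n_s$ and each $j\le d$, do the following with fresh randomness.
   - Draw $y\sim N(X^i_j,s^2)$ and $u$ uniform on $\{1,\dots,d\}$. Put $\tau=iu/n_s^2$. If $\tau>1$, skip this triple.
   - Draw $x'\sim q(\cdot\mid X^i_{-j})$ repeatedly. Keep each draw with probability $k_s(x',y)$, until $\lceil\lambda/\tau\rceil$ have been kept.
   - Let $\hat\rho$ be the average over the kept draws of
   $$\mathrm{clip}\Big(\frac{(y-x')/s+s\,b_j(x',X^i_{-j})}{2\sqrt\lambda}\Big).$$
   Reject if $|\hat\rho|>\sqrt\tau/2$.
3. Stop and reject if more than $m$ conditional draws are needed. If no rejection occurs, accept.

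**Theorem 2.** *Suppose $p$ satisfies (A1), (A2) and (A3). The test succeeds at $(\varepsilon,\sigma)$, with*

$$
n\le C\,\frac{\sqrt{\kappa d}}{\varepsilon}\,\ell^{3/2},\qquad
m\le C\,\frac{w(\kappa+1/\sigma)\,d}{\varepsilon^2}\,\ell^{7}.
$$

*Besides $\kappa$ and $w$, it uses $p$ only through at most $nd+m$ evaluations of coordinates of the score.*

The proof is in Appendix B. Nothing is assumed about $q$, not even a moment.

**Total variation.** The number of samples depends only logarithmically on the resolution. Suppose $q$ has a $C^1$ density with $\int|\nabla q|\le J$. Adding $N(0,\sigma^2I)$ noise moves $q$ by at most $\sigma J/2$ in total variation. It moves $p$ by at most $\sigma\sqrt d/2$, by (8) below. The two noisy laws are within $D_\sigma(q,p)$ of each other, so

$$
\mathrm{TV}(q,p)\le D_\sigma(q,p)+\sigma(J+\sqrt d)/2.
$$

Hence $\tilde O(\sqrt{\kappa d}/\varepsilon)$ samples also suffice in total variation for these alternatives. The number of samples is logarithmic in $J$, and the number of draws is polynomial in $J$.

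## 5 Optimality

**Both budgets are necessary.** The next bounds hold even for tests that know $p$ completely and have unlimited computation.

**Theorem 3.** *Suppose $p$ satisfies (A1) and (A3), and let $\ell_*=\log(e+nmd/\varepsilon)$. Assume $d\ge Cw^2\ell_*^3$ and $\varepsilon(1+\sigma\ell_*)\le c$. If an anchored $(n,m)$-test succeeds at $(\varepsilon,\sigma)$, then, with $\beta=1$,*

$$
n\ge \frac{c\,\beta\sqrt d}{w\,\varepsilon\,\ell_*^{7/2}}
\qquad\text{and}\qquad
m\ge\frac{c\,\beta^2d}{w^2\varepsilon^2\,\ell_*^{7}}.
$$

*For each $d$ and $\kappa\ge4$, there is a Gaussian target satisfying (A1)–(A3) with $w=3$ for which the same statement holds with $\beta=\sqrt\kappa/2$.*

The proof is in Appendix C. Take the budgets to be polynomial in $d/\varepsilon$, in the range of Theorem 3. If $\kappa$ and $1/\sigma$ are bounded, Theorems 2 and 3 match up to logarithms for each individual target. For the Gaussian targets they also match in $\kappa$. The bounds on $n$ match at every inverse-polynomial resolution.

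Now take $m=1$, $\sigma=1/d$, bounded $w$ and a small constant $\varepsilon$. Theorem 3 then shows that tests using only joint samples need $\exp(\Omega(d^{1/7}))$ of them. This includes tests that learn the conditionals from those samples.

**Which targets can be tested.** Without (A2), the conditionals may carry almost no information about the weights of the modes. Joint samples can check those weights if there are not too many modes.

Let $X\sim p$, and obtain $X'$ by redrawing a uniformly chosen coordinate from its complete conditional under $p$. Call $p$ *$(R,\eta)$-fragmented* if $\mathbb R^d$ has a countable Borel partition with two properties:

- $X$ and $X'$ lie in different cells with probability at most $1/R$;
- the cells of mass at most $1/R$ have total mass at least $\eta$.

**Theorem 4.** *Suppose $p$ satisfies (A1) and (A4). Let $R\ge2$ and $\varepsilon,\sigma\in(0,1]$.*

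*(a) If $p$ is not $(R,\varepsilon/2)$-fragmented, some anchored test with $n+m\le(Rdw/(\varepsilon\sigma))^C$ succeeds at $(\varepsilon,\sigma)$.*

*(b) If $p$ is $(R,40\varepsilon)$-fragmented and $\sigma\le\varepsilon/(8d^{3/2})$, every anchored test that succeeds at $(\varepsilon,\sigma)$ has $(n+m)^2\ge cR\varepsilon^3/(wd^4)$.*

The proof is in Appendix D. For a sequence of such targets $p_d$ with $w$ polynomial in $d$, the following are therefore equivalent:

- Tests of polynomial size exist for all inverse-polynomial $\varepsilon$ and $\sigma$.
- For every $a>0$ there is an $a'>0$ such that $p_d$ is not $(d^{a'},d^{-a})$-fragmented for all large $d$.

The test in (a) uses a partition that depends on $p$. We do not claim that it is computationally efficient.

## 6 Discussion

For well-conditioned smooth targets, exact complete conditionals reduce nonparametric goodness-of-fit testing to about $\sqrt d/\varepsilon$ samples and $d/\varepsilon^2$ scalar draws. A normalized form of the KCC-SD witness attains both numbers at once.

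Three limits remain. The factors $w$ and $1/\sigma$ in the number of draws are not shown to be optimal. The lower bounds concern anchored tests, and a test allowed to run a Gibbs chain for $q$ might need fewer joint samples. Finally, learned conditionals can replace exact ones at polynomial cost only under assumptions on $q$, and it would be useful to identify the weakest such assumptions.

## A Controlling the Joint Distribution

We use two standard inequalities. Let $\nu$ be a probability density with $-\nabla^2\log\nu\succeq\alpha I$, where $\alpha>0$, and let $f\in C^1\cap L^1(\nu)$. Then

$$
\mathbb E_\nu|f-\mathbb E_\nu f|\le2\alpha^{-1/2}\,\mathbb E_\nu|\nabla f|,\qquad
W_1(f\nu,\nu)\le\alpha^{-1}\,\mathbb E_\nu|\nabla f|. \tag{2}
$$

Here $W_1$ is the Wasserstein distance, and the second inequality assumes that $f\nu$ is a probability density. Both follow from the identity $\mathrm{Cov}_\nu(f,g)=\int_0^\infty\mathbb E_\nu[\nabla f\cdot\nabla P_tg]\,dt$ for the Langevin semigroup. The required gradient bounds are $|\nabla P_tg|^2\le\alpha\|g\|_\infty^2/(e^{2\alpha t}-1)$ and $|\nabla P_tg|\le e^{-\alpha t}\mathrm{Lip}(g)$ (Bakry et al., 2014, Sections 3.2 and 4.7).

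Let $X\sim q$. Construct $Y_s$ by adding independent Gaussian increments, so that $Y_s-X\sim N(0,s^2I)$ and $X\to Y_s\to Y_{2s}$ is a Markov chain. Write $q_s$ for the density of $Y_s$ and $q^s_y$ for the law of $X$ given $Y_s=y$. Define $p_s$ and $p^s_y$ from $p$ in the same way.

Let $\Pi_s$ be the Markov kernel that adds $N(0,s^2I)$ noise to obtain $y$, and then draws from $p^s_y$. It preserves $p$. With $\xi$ as in Section 3, put

$$
A_s(q)=\mathbb E\,\big|\mathbb E[\xi\mid Y_s]\big|.
$$

**Lemma 1.** *Assume (A1) and $\mathbb E_q|b|<\infty$.*

*(i) We have $q\Pi_{1/4}=fp$ for a function $f\in C^1$ with $W_1(q,fp)+\mathbb E_p|\nabla f|\le C\sum_s sA_s(q)$.*

*(ii) If (A2) holds, then $D_\sigma(q,p)\le C\sum_s\omega(s)A_s(q)$.*

*Proof.* Define

$$
V_s=\mathbb E\,W_1(q^s_{Y_s},p^s_{Y_s}),\qquad
U_s=\mathbb E\,\big|\mathrm{mean}(q^s_{Y_s})-\mathrm{mean}(p^s_{Y_s})\big|.
$$

Differentiating the convolution gives $s^2\nabla\log q_s(y)=\mathrm{mean}(q^s_y)-y$, and likewise for $p$. Hence

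$$
U_s=s^2\,\mathbb E\,|\nabla\log(q_s/p_s)(Y_s)|. \tag{3}
$$

*Step 1: posteriors of the target.* The score of $p^s_y$ is $b(x)+(y-x)/s^2$. So $p^s_y$ is $(s^{-2}-1)$-strongly log-concave, and (2) gives

$$
W_1(p^s_y,p^s_{y'})\le\frac{|y-y'|}{1-s^2}\le2|y-y'|.
$$

The posterior mean is therefore $(1-s^2)^{-1}$-Lipschitz. It follows that $\nabla^2\log p_s\preceq(1-s^2)^{-1}I\preceq2I$.

Inequality (2) also gives $W_1(N(y,s^2I),p^s_y)\le2s^2(|b(y)|+s\sqrt d)$. Comparing both $q^s_y$ and $N(y,s^2I)$ with the point mass at $y$, we obtain

$$
V_s\le2s\sqrt d+2s^2\big(\mathbb E_q|b|+2s\sqrt d\big).
$$

Thus $V_s$ is finite and tends to zero with $s$.

*Step 2: one bandwidth.* The function $x\mapsto y-x+s^2b(x)$ has mean zero under $p^s_y$, since it is a multiple of the score. Under $q^s_y$ its mean is $s\,\mathbb E[\xi\mid Y_s=y]$. Subtract the two means and use that $b$ is $1$-Lipschitz. This gives

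$$
U_s\le sA_s+s^2V_s. \tag{4}
$$

*Step 3: neighboring bandwidths.* Let $s\le1/8$. Let $Q_y$ and $P_y$ be the laws of $Y_s$ given $Y_{2s}=y$ under $q$ and $p$. The density of $P_y$ is proportional to $p_s(z)\exp(-|z-y|^2/6s^2)$. By Step 1, it is strongly log-concave with constant

$$
\frac1{3s^2}-2\ge\frac1{4s^2}.
$$

The ratio $dQ_y/dP_y$ is proportional to $q_s/p_s$. Averaging over $y\sim q_{2s}$, (2) and (3) give

$$
\mathbb E\,W_1(Q_y,P_y)\le4U_s,\qquad \mathbb E\,\mathrm{TV}(Q_y,P_y)\le2U_s/s. \tag{5}
$$

By the Markov property, $q^{2s}_y=\int q^s_z\,Q_y(dz)$ and $p^{2s}_y=\int p^s_z\,P_y(dz)$. Compare both with $\int p^s_z\,Q_y(dz)$. Step 1, (4) and (5) yield

$$
V_{2s}\le V_s+8U_s\le(1+8s^2)V_s+8sA_s.
$$

The product of the factors $1+8s^2$ is finite, and $V_s\to0$. Iterating and using (4), we obtain for every dyadic $s\le1/4$

$$
V_s+U_s\le C\sum_{t\le s}tA_t. \tag{6}
$$

*Step 4: proof of (i).* Since $q=\int q^s_y\,q_s(y)\,dy$ and $q\Pi_s=\int p^s_y\,q_s(y)\,dy$, we have $W_1(q,q\Pi_s)\le V_s$.

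Take $s=1/4$ and $F=q_s/p_s$. Then $q\Pi_s=fp$ with $f(x)=\mathbb EF(x+sZ)$. By (A1), $\log p_s(y)\ge-|y|^2/2-O(1+|y|)$, so $F$ and $\nabla F$ are $O(e^{2|y|^2})$. We may therefore differentiate under the expectation, and

$$
\mathbb E_p|\nabla f|\le\mathbb E_{p_s}|\nabla F|=16U_{1/4}.
$$

Part (i) follows from (6).

*Step 5: proof of (ii).* Put $\Delta_s=\mathrm{TV}(q_s,p_s)$. For $X\sim p$ and $s=1/4$, apply (2) to the Gaussian noise and (A2) to $f$:

$$
2\Delta_{1/4}\le\mathbb E|F(X+sZ)-f(X)|+\mathbb E_p|f-1|\le16\big(\tfrac12+\sqrt\kappa\big)U_{1/4}.
$$

For $s\le1/8$, (5) gives $\Delta_s\le\Delta_{2s}+2U_s/s$. Choose the dyadic $s_*\in(\sigma/8,\sigma/4]$. Passing through $q\Pi_{s_*}$,

$$
D_\sigma(q,p)\le\frac{V_{s_*}}{\sigma}+\Delta_{s_*}
\le\frac{V_{s_*}}{\sigma}+2\sum_{s\ge s_*}\frac{U_s}{s}+C\sqrt\kappa\,U_{1/4}.
$$

Insert (6). Since $\sum_{s\ge\max(t,s_*)}t/s\le2\min\{1,t/s_*\}$, the coefficient of $A_t$ is at most $C\omega(t)$. ∎

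*Proof (Theorem 1).* Under $p$, the law of $X_j$ given $(Y_j,X_{-j})$ is strongly log-concave with score $\xi_j/s$. So $r_j=0$.

For general $q$, let each $\zeta_j$ be an integrable function of $(X,Z_j)$, and put $\rho_j=\mathbb E[\zeta_j\mid Y_j,X_{-j}]$. The vector $Z_{-j}$ is independent of $(X,Z_j)$, and $Y$ is a function of $(Y_j,X_{-j},Z_{-j})$. Thus $\mathbb E[\zeta_j\mid Y]=\mathbb E[\rho_j\mid Y]$. By Jensen's inequality,

$$
\mathbb E\,\big|\mathbb E[\zeta\mid Y]\big|\le\mathbb E|\rho|. \tag{7}
$$

Taking $\zeta=\xi$ gives $A_s\le\mathcal N_s$. Now apply Lemma 1(ii). ∎

## B Analysis of the Test

By (A1), $\log p(x+v)\ge\log p(x)+v\cdot b(x)-|v|^2/2$. Exponentiating and integrating gives

$$
\mathbb E_pe^{v\cdot b}\le e^{|v|^2/2},\qquad\text{and hence}\qquad\mathbb E_p(v\cdot b)^2\le|v|^2. \tag{8}
$$

In the next lemma $\kappa$ is only a parameter of the test. Assumption (A2) is not used.

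**Lemma 2.** *For each $c_0\in(0,1)$, the constants $C_0,C_1,C_2$ can be chosen so that the following hold under (A1) and (A3).*

*(i) The test rejects $q=p$ with probability at most $1/8$.*

*(ii) If it accepts $q$ with probability greater than $1/4$, there is a probability measure $q'$ with $\mathbb E_{q'}|b|<\infty$ such that*

$$
\mathrm{TV}(q,q')\le c_0\varepsilon,\qquad\sum_s\omega(s)A_s(q')\le c_0\varepsilon.
$$

*Proof.* The number of active bandwidths is $I\le\log_2(2M\kappa/\sigma)$. Also $M/2\le n\le3\sqrt\kappa M$ and $n_s\le n$. The number $N$ of triples $(s,i,j)$ therefore satisfies $nN\le(Md\kappa/\sigma)^5$. Choose $C_1$, independently of $C_0$, so that

$$
I\le\lambda,\qquad nNe^{-\lambda/32}\le10^{-3}.
$$

We first analyze the test without the cap $m$. At bandwidth $s$, put

$$
\zeta_j=\mathrm{clip}\big(\xi_j/(2\sqrt\lambda)\big),\qquad\rho^s_j=\mathbb E[\zeta_j\mid Y_j,X_{-j}].
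$$

Given the sample, $y$ and $u$, the kept draws are independent. By Bayes' rule, their law is that of $X_j$ given $Y_j=y$ and $X_{-j}$. Hoeffding's inequality gives, conditionally,

$$
\mathbb P\big(|\hat\rho-\rho^s_j|>\sqrt\tau/4\big)\le2e^{-\lambda/32}. \tag{9}
$$

*Step 1: level.* Let $q=p$. By (8), step 1 of the test rejects with probability at most $2nde^{-\lambda/2}$.

Also by (8), $\mathbb P(|\xi_j|>t)\le2e^{-t^2/4}$. As shown in the proof of Theorem 1, $r_j=0$; that argument used only (A1). Hence

$$
\mathbb E|\rho^s_j|\le\frac{\mathbb E(|\xi_j|-2\sqrt\lambda)_+}{2\sqrt\lambda}\le e^{-\lambda}.
$$

So, outside an event of probability $4nNe^{-\lambda}$, every triple has $|\rho^s_j|\le1/(4n)\le\sqrt\tau/4$. With (9), the uncapped test rejects with probability at most $0.01$.

*Step 2: number of draws.* Still let $q=p$. Put $g(y)=\int k_s(x',y)\,p(dx'\mid X_{-j})$. Each kept draw costs $1/g(Y_j)$ draws on average. The conditional density of $Y_j$ given $X_{-j}$ is $g/(s\sqrt{2\pi})$. Therefore

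$$
\mathbb E\left[\frac{\mathbf 1\{|Y_j-\mu_j(X_{-j})|\le2w\lambda\}}{g(Y_j)}\right]=\frac{4w\lambda}{s\sqrt{2\pi}}.
$$

By (A3) and the Gaussian tail bound, all triples satisfy the condition in the indicator with probability at least $0.99$.

The variable $u$ is independent of $(X,Y)$. The expected number of kept draws at bandwidth $s$ is at most

$$
2\lambda\sum_{i\le n_s}\sum_{u\le d}\frac{n_s^2}{iu}\le C\lambda^3n_s^2.
$$

So the triples that satisfy the condition use, in expectation, at most

$$
Cw\lambda^4M^2\sum_s\frac{\omega(s)^2}{s}\le Cw\lambda^4M^2(\kappa+1/\sigma)
$$

draws. For large $C_2$, Markov's inequality shows that they exceed $m$ with probability at most $0.1$. This proves (i).

*Step 3: acceptance bounds the residuals.* Suppose $q$ is accepted with probability greater than $1/4$. Removing the cap can only increase this probability. Fix an active $s$ and put $\Gamma=n_s^2|\rho^s|^2/(2d)$.

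Condition on sample $i$ and its noise. The events $\{\tau\le(\rho_j^s)^2\}$ are independent over $j$, with probabilities

$$
\min\Big\{1,\ \frac1d\Big\lfloor\frac{n_s^2(\rho^s_j)^2}{i}\Big\rfloor\Big\}.
$$

If $\Gamma\ge i$, these probabilities sum to at least $1$. One of the events then occurs with probability at least $1-1/e$. Such a triple has $\tau\le1$, and by (9) it causes rejection with probability at least $0.99$.

Thus sample $i$ causes rejection with probability at least $\frac12\mathbb P(\Gamma\ge i)$, independently over $i$. It follows that

$$
\sum_{i\le n_s}\mathbb P(\Gamma\ge i)\le2\log4,\qquad\text{so}\qquad\mathbb E\min\{\Gamma,n_s\}\le4.
$$

On $\{\Gamma>n_s\}$ use $|\rho^s|\le\sqrt d$ and Markov's inequality. On the complement use Cauchy–Schwarz. This gives

$$
\mathbb E|\rho^s|\le\frac{4\sqrt d}{n_s}+\frac{\sqrt{8d}}{n_s}\le\frac{7\sqrt d}{n_s}.
$$

Inactive bandwidths satisfy $s<\sigma$, where $\omega$ is linear, so their weights sum to at most $2/M$. Hence

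$$
\sum_s\omega(s)\,\mathbb E|\rho^s|\le\frac{(7I+2)\sqrt d}{M},\qquad\sum_s\omega(s)\le\frac{(I+2)n}{M}. \tag{10}
$$

*Step 4: removing the clipping.* Let $G=\{x:\|b(x)\|_\infty\le\sqrt\lambda\}$ and $q'=q(\cdot\mid G)$. Step 1 of the test forces $q(G)^n>1/4$. Thus $\mathrm{TV}(q,q')=q(G^c)\le2/n\le4/M$.

On $G$, we have $|\xi_j-2\sqrt\lambda\,\zeta_j|\le(|Z_j|-\sqrt\lambda)_+$. The right side has second moment at most $e^{-\lambda/2}$. Off $G$, we use $|\zeta|\le\sqrt d$. Therefore

$$
\mathbb E\big|\mathbf 1_G(X)\xi-2\sqrt\lambda\,\zeta\big|\le\sqrt d\,e^{-\lambda/4}+\frac{4\sqrt{\lambda d}}{n}\le\frac{5\sqrt{\lambda d}}{n}.
$$

By Bayes' rule and (7),

$$
q(G)A_s(q')=\mathbb E\,\big|\mathbb E[\mathbf 1_G(X)\xi\mid Y]\big|\le2\sqrt\lambda\,\mathbb E|\rho^s|+\frac{5\sqrt{\lambda d}}{n}.
$$

Now use (10), $q(G)\ge1/2$, and $I\le\lambda\le C\ell\log C_0$:

$$
\sum_s\omega(s)A_s(q')\le\frac{C\lambda^{3/2}\sqrt d}{M}\le\frac{C(\log C_0)^{3/2}}{C_0}\,\varepsilon.
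$$

Taking $C_0$ large proves (ii). ∎

*Proof (Theorem 2).* The level is given by Lemma 2(i). If $q$ is accepted with probability greater than $1/4$, Lemmas 1(ii) and 2(ii) give

$$
D_\sigma(q,p)\le\mathrm{TV}(q,q')+D_\sigma(q',p)\le(1+C)c_0\varepsilon.
$$

This is less than $\varepsilon$ for a small absolute $c_0$. The budgets follow from $\lambda\le C\ell$. ∎

## C Lower Bounds

Fix $\delta=10^{-7}$. Let $(\Omega_v)$ be countably many disjoint Borel sets, each of $p$-mass at most $\alpha$. Let $\phi:\mathbb R^d\to[0,1]$ be measurable, and let the $\theta_v$ be independent symmetric variables in $[-1/2,1/2]$. Define

$$
f_\theta=1+\phi\sum_v\theta_v\mathbf 1_{\Omega_v},\qquad z_\theta=\mathbb E_pf_\theta,\qquad q_\theta=f_\theta p/z_\theta.
$$

Then $q_\theta\le3p$ and $\mathbb E(z_\theta-1)^2\le\alpha$. For $|g|\le1$,

$$
z_\theta\,(\mathbb E_{q_\theta}g-\mathbb E_pg)\ge\mathbb E_p[(f_\theta-1)g]-|z_\theta-1|. \tag{11}
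$$

**Lemma 3.** *Suppose $\alpha\le\delta/n^2$. Let $H$ be an event determined by $x$ and $(|\theta_v|)_v$, with probability at most $\delta/n$ when $x\sim p$ is independent of $\theta$. Suppose that outside $H$,*

$$
\max_j\mathrm{Var}_{p(\cdot\mid x_{-j})}f_\theta\le\delta/m.
$$

*If $D_\sigma(q_\theta,p)\ge\varepsilon$ with probability at least $1/2$, then no anchored $(n,m)$-test succeeds at $(\varepsilon,\sigma)$.*

*Proof.* Take a test of level $1/4$. Given the samples, let $\psi_\theta$ and $\psi_0$ be its rejection probabilities when the conditional draws come from $q_\theta$ and from $p$.

Fix $x_{-j}$, and let $\bar f$ be the conditional mean of $f_\theta$ under $p$. Bounding relative entropy by the $\chi^2$ divergence,

$$
\mathrm{KL}\big(p(\cdot\mid x_{-j})\,\|\,q_\theta(\cdot\mid x_{-j})\big)\le\mathbb E_{p(\cdot\mid x_{-j})}\frac{(f_\theta-\bar f)^2}{f_\theta\bar f}\le4\,\mathrm{Var}_{p(\cdot\mid x_{-j})}f_\theta.
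$$

The chain rule, which allows adaptive choices, and Pinsker's inequality give

$$
\psi_\theta\le\psi_0+\sqrt{2\delta}+\mathbf 1\{H\text{ holds for some sample}\}. \tag{12}
$$

Let $E$ be the event that no two samples lie in the same $\Omega_v$. Draw $\theta$ and then sample from $q_\theta$. With probability at least $0.99$, both $E$ and $|z_\theta-1|\le1/(100n)$ hold. In that case $z_\theta^{-n}\le1.02$. The average rejection probability is thus at most

$$
0.01+1.02\,\mathbb E\Big[\mathbf 1_E\,\psi_\theta\prod_{i\le n}f_\theta(X^i)\Big],
$$

where now the $X^i$ are drawn from $p$, independently of $\theta$.

Insert (12), and condition on the samples and on $(|\theta_v|)_v$. The right side of (12) is then fixed. On $E$ the product has mean one, because the signs are independent. So the average rejection probability is at most $0.01+1.02(1/4+\sqrt{2\delta}+\delta)<1/3$. A successful test would make it at least $3/8$. ∎

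*Proof (Theorem 3).* Let $K=\lceil C\ell_*\rceil$, with $C$ large enough that $\alpha:=2^{-K}\le\delta\min\{n^{-2},\varepsilon^2\}$.

*Step 1: the cells.* Starting at coordinate $1$, take consecutive blocks $B_1,\dots,B_K$, each of size $2\lfloor d/(2K)\rfloor$. For a shift $u\in[0,1]^K$, put

$$
T_l(x)=u_l+\frac1{\beta\sqrt{|B_l|}}\sum_{j\in B_l}x_j .
$$

For $\beta=1$, the density of $T$ under $p$ is at most $(2\pi)^{-K/2}$. To see this, condition on the directions orthogonal to the $K$ block sums. By (A1), the conditional density $h$ satisfies

$$
1\ge h(t)\int e^{v\cdot\nabla\log h(t)-|v|^2/2}\,dv\ge(2\pi)^{K/2}h(t).
$$

For the Gaussian target, take independent pairs of coordinates, with variance $\beta^2$ along $(1,1)$ and variance $1$ along $(1,-1)$. Add a standard normal coordinate if $d$ is odd. Then (A1) holds, and (A2) holds with $\sqrt\kappa=2\beta$ by (2). The conditional variances are at most $2$, so (A3) holds with $w=3$. Here $T-u$ is standard normal, so the same density bound holds.

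In both cases the cells $\Omega_v=\{x:\lfloor T(x)\rfloor=v\}$, $v\in\mathbb Z^K$, have mass at most $\alpha$.

*Step 2: conditional draws move $T$ very little.* Let $L=Cw\ell_*$. Call $x$ *typical* if, for each $j$, a draw from $p(\cdot\mid x_{-j})$ is farther than $L$ from $x_j$ with probability at most $\delta/(2m)$. By (A3) and Markov's inequality, the atypical points have mass at most

$$
8dm\,\delta^{-1}e^{-L/(2w)}\le\delta/(2n).
$$

At a typical point,

$$
\mathrm{Var}_{p(\cdot\mid x_{-j})}f_\theta\le\sup_{|t|\le L}|f_\theta(x+te_j)-f_\theta(x)|^2+\frac{\delta}{2m}. \tag{13}
$$

Each of these moves changes at most one $T_l$, and by at most

$$
\gamma:=\frac{L}{\beta\sqrt{|B_1|}}\le\frac{Cw\ell_*^{3/2}}{\beta\sqrt d}.
$$

The assumption on $d$ ensures that $\gamma<1/2$.

Put $\phi_0=\min\{1,\,8K\min_l\mathrm{dist}(T_l,\mathbb Z)\}$. For a uniform shift $u$, the mean of $p(\phi_0<1)$ is at most $1/4$. The mean of $\sum_lp(\mathrm{dist}(T_l,\mathbb Z)\le\gamma)$ is $2K\gamma$. By Markov's inequality, we can fix $u$ so that

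$$
p(\phi_0=1)\ge\tfrac12,\qquad\sum_lp\big(\mathrm{dist}(T_l,\mathbb Z)\le\gamma\big)\le8K\gamma. \tag{14}
$$

*Step 3: two families of alternatives.* Let $a=(8+32K\sigma)\varepsilon$, which is at most $1/2$ by assumption.

- *Sparse:* $\phi=1$, and $\theta_v$ equals $1/2$ or $-1/2$ with probability $a$ each, and $0$ otherwise.
- *Dense:* $\phi=\phi_0$, and $\theta_v=\pm a$ with equal probabilities.

In both families $\mathbb E|\theta_v|=a$. Let $g=\phi_0\sum_v\mathrm{sign}(\theta_v)\mathbf 1_{\Omega_v}$. It vanishes on the cell walls, so it is $8K$-Lipschitz as a function of $T$, and hence of $x$. Thus

$$
|g(x)-g(x')|\le(2+8K\sigma)\min\{1,|x-x'|/\sigma\}.
$$

The variable $\mathbb E_p[(f_\theta-1)g]=\sum_v|\theta_v|\,\mathbb E_p[\phi\phi_0\mathbf 1_{\Omega_v}]$ has mean at least $a/2$ and variance at most $\alpha$. By Chebyshev's inequality, the right side of (11) is at least $3a/8$ with probability at least $1/2$. Since $z_\theta\le3/2$, on that event

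$$
D_\sigma(q_\theta,p)\ge\frac{a/4}{2+8K\sigma}=\varepsilon.
$$

*Step 4: samples.* Use the sparse family. Let $H$ be the event that at least one of the following holds:

- $x$ is atypical;
- some $T_l(x)$ is within $\gamma$ of an integer, and $\theta$ is nonzero on the cell of $x$ or on its neighbor across that wall.

Outside $H$, the supremum in (13) is zero. By (14), $\mathbb P(H)\le\delta/(2n)+32aK\gamma$. Lemma 3 therefore forces $n>\delta/(64aK\gamma)$.

*Step 5: draws.* Use the dense family, and let $H$ be the event that $x$ is atypical. The supremum in (13) is at most $(8aK\gamma)^2$. Lemma 3 forces $m>\delta/(128(aK\gamma)^2)$.

Finally, $aK\gamma\le Cw\varepsilon\ell_*^{7/2}/(\beta\sqrt d)$, which gives both bounds. ∎

## D Multimodal Targets

Let $(X,X')$ be the Gibbs pair of Section 5. Write $\mathrm{cut}(S,S')=\mathbb P(X\in S,\,X'\in S')$, which is symmetric in $S$ and $S'$.

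*Proof (Theorem 4(a)).* Put $\varphi=1/(2R(1+\log_2R))$. Call a split of a set into $S$ and $S'$, with $0<p(S)\le p(S')$, *sparse* if $\mathrm{cut}(S,S')<\varphi\,p(S)$. Call a set *large* if its mass exceeds $1/R$.

*Step 1: a partition.* Start with the single cell $\mathbb R^d$. While some large cell has a sparse split, perform one whose smaller side has at least half the supremal mass among all such splits.

Each time a point falls on the smaller side, the mass of its cell is at least halved. This happens at most $1+\log_2R$ times. So the masses of the smaller sides sum to at most $1+\log_2R$.

If the process is infinite, these masses tend to zero. Eventually no new large cell is created, and the finitely many large cells only shrink. Replace each by the intersection of its successive versions. A large limit cell has no sparse split. Otherwise, its smaller side could have been split off at all late steps, which contradicts the selection rule.

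We obtain a countable partition that separates $X$ from $X'$ with probability at most $2\varphi(1+\log_2R)=1/R$. Since $p$ is not $(R,\varepsilon/2)$-fragmented, the large cells $\Omega_1,\dots,\Omega_r$ have total mass greater than $1-\varepsilon/2$. Also $r<R$.

*Step 2: an inequality on the large cells.* Let $fp$ be a probability density with $f\in C^1$, and let $\bar f_i$ be the mean of $f$ on $\Omega_i$. The mean absolute deviation from the mean is at most twice that from a median. As $\Omega_i$ has no sparse split,

$$
\int_{\Omega_i}|f-\bar f_i|\,dp\le\frac2\varphi\int_{\mathbb R}\mathrm{cut}\big(\Omega_i\cap\{f>t\},\,\Omega_i\cap\{f\le t\}\big)\,dt.
$$

The sum over $i$ is at most $\varphi^{-1}\mathbb E|f(X)-f(X')|$. By (A4), this is at most $2w\varphi^{-1}\mathbb E_p|\nabla f|$. Hence

$$
\mathrm{TV}(fp,p)=\mathbb E_p(1-f)_+\le\frac\varepsilon2+\frac{2w}\varphi\,\mathbb E_p|\nabla f|+\sum_{i\le r}\big|(fp)(\Omega_i)-p(\Omega_i)\big|. \tag{15}
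$$

*Step 3: the test.* Run the test of Section 4 with parameter $\sqrt\kappa=\max\{1/\sigma,\,w/\varphi\}$. In addition, pass $\lceil CR/\varepsilon^2\rceil$ fresh samples through $\Pi_{1/4}$. Reject if their frequencies in $\Omega_1,\dots,\Omega_r$ differ from $(p(\Omega_i))_i$ by more than $\varepsilon/20$ in $\ell^1$.

With probability at least $7/8$, these frequencies are within $\varepsilon/20$ of their means in $\ell^1$. Since $\Pi_{1/4}$ preserves $p$, the combined test has level $1/4$.

Suppose it accepts $q$ with probability greater than $1/4$. Then $\sum_i|(q\Pi_{1/4})(\Omega_i)-p(\Omega_i)|\le\varepsilon/10$. Take $q'$ from Lemma 2(ii), and write $q'\Pi_{1/4}=fp$. Since $\omega(s)\ge\sqrt\kappa\,s$, Lemma 1(i) gives

$$
W_1(q',fp)+\mathbb E_p|\nabla f|\le Cc_0\varepsilon/\sqrt\kappa.
$$

With (15) and $\mathrm{TV}(q,q')\le c_0\varepsilon$, we obtain

$$
D_\sigma(q,p)\le\mathrm{TV}(q,q')+\frac{W_1(q',fp)}{\sigma}+\mathrm{TV}(fp,p)\le\Big(\frac12+\frac1{10}+Cc_0\Big)\varepsilon.
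$$

This is less than $\varepsilon$ for small $c_0$. Both budgets are polynomial in $R$, $d$, $w$, $1/\varepsilon$ and $1/\sigma$. ∎

*Proof (Theorem 4(b)).* Suppose $R\ge C(n+m)^2wd^4/\varepsilon^3$ for a large $C$. We apply Lemma 3 to the cells of mass at most $\alpha=1/R$, with $\phi=1$ and $\theta_v=\pm1/2$. Their total mass is some $\eta\ge40\varepsilon$.

*Step 1: the conditionals barely change.* Let $\chi_j(x)$ be the probability that redrawing coordinate $j$ of $x$ under $p$ changes its cell. Then $\sum_j\mathbb E_p\chi_j\le d/R$, and $\mathrm{Var}_{p(\cdot\mid x_{-j})}f_\theta\le\chi_j(x)$. The event $H=\{\sum_j\chi_j>\delta/m\}$ has probability at most $dm/(\delta R)\le\delta/n$.

*Step 2: small Gaussian noise rarely changes the cell.* Let $s=\varepsilon/(8d^{3/2})$ and $X\sim p$. By (8), translating $p$ by a vector $v$ moves it by at most $|v|$ in total variation. Write $\pi_j(x)=p(x_j\mid x_{-j})$. By (1), $\mathbb P(\pi_j(X)<s/w)\le2s$. Hence

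$$
\mathbb P\big(\pi_j(X+sZ_je_j)<s/w\big)\le3s.
$$

At endpoints where $\pi_j\ge s/w$, the density of the Gaussian step is at most $1/s\le w\pi_j/s^2$. So $X$ and $X+sZ_je_j$ lie in different cells with probability at most $3s+ws^{-2}\,\mathbb E_p\chi_j$.

Add the coordinates of $sZ$ one at a time. Each intermediate law is within $s\sqrt d$ of $p$ in total variation. Therefore $X$ and $X+sZ$ lie in different cells with probability at most

$$
d(s\sqrt d+3s)+\frac{wd}{s^2R}\le\varepsilon.
$$

*Step 3: the alternatives are far from $p$.* Let $g=\sum_v\mathrm{sign}(\theta_v)\mathbf 1_{\Omega_v}$. Then $\mathbb E_p[(f_\theta-1)g]=\eta/2$. With probability at least $1/2$, we have $|z_\theta-1|\le\eta/8$. On that event, (11) gives

$$
\mathbb E_{q_\theta}g-\mathbb E_pg\ge\eta/4\ge10\varepsilon.
$$

Put $\tilde g(x)=\mathbb Eg(x+sZ)$. By Step 2, $\mathbb E_p|g-\tilde g|\le2\varepsilon$, and so $\mathbb E_{q_\theta}|g-\tilde g|\le6\varepsilon$. The function $\tilde g$ is bounded by $1$ and is $1/s$-Lipschitz. Since $\sigma\le s$,

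$$
2D_\sigma(q_\theta,p)\ge\mathbb E_{q_\theta}\tilde g-\mathbb E_p\tilde g\ge2\varepsilon.
$$

By Lemma 3, no anchored $(n,m)$-test succeeds at $(\varepsilon,\sigma)$. ∎
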